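# On Lifting Games So That Learning Finds Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When learning fails to find a Nash equilibrium, is the algorithm at fault, or the form in which the game is given to it? We show that every bimatrix game with integer payoffs has a polynomial-size *lift* on which the standard algorithms succeed. Each strategy is split into polynomially many copies, and each player computes new payoffs from her own matrix alone. When fictitious play or multiplicative weights is run on the lift, from any positive initial weights, the cumulative distributions over the original strategies converge to an exact Nash equilibrium of the original game. The same holds for all algorithms that asymptotically best respond to the opponent's cumulative distribution. With probability one, these include multiplicative weights with sampled payoff vectors, and with bandit feedback and slowly vanishing exploration. The construction also shows that convergence does not imply tractability. Computing an equilibrium remains PPAD-hard in games where all these algorithms converge, and in such games multiplicative weights can need doubly exponentially many rounds from suitable initial weights.

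## 1 Introduction

In zero-sum games, simple learning rules solve the equilibrium problem. The time averages, or *cumulative distributions*, of fictitious play [20] and of multiplicative weights [12] approach equilibrium. Shapley [22] found a 3×3 game in which fictitious play fails to do so. Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant [8] viewed learning as an algorithmic technique and asked whether it can solve the general Nash equilibrium problem. They showed that multiplicative weights also fails in Shapley's game.

These counterexamples apply the technique to the game exactly as given. With other techniques, such as linear programming, we first reformulate the input and add auxiliary variables. Could learning solve every game after such a reformulation? Call a game *learnable* if the cumulative distributions approach its equilibria whenever both players asymptotically best respond to them. The familiar examples are zero-sum, potential and generic 2×n games [17]. All of these can be solved in polynomial time, so none can encode general games unless PPAD is easy.

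Our main result is that learnable games do encode all games (Theorem 2). Every bimatrix game with integer payoffs has a learnable lift of polynomial size, with polynomially bounded integer payoffs. Each strategy of the lift is a copy of an original strategy, and each player's new matrix depends only on her old one. Once the copies are merged, the cumulative distributions converge to an exact equilibrium of the original game. One lift serves all initial weights, update parameters and tie-breaking rules. It also serves the three feedback settings of [8], provided that vanishing exploration is used in the multi-armed one.

Two lower bounds follow from the construction. First, finding an equilibrium of a learnable game is PPAD-hard, even to inverse-polynomial accuracy (Theorem 3). Second, with no complexity assumption, there are learnable two-player games of size poly(n) in which multiplicative weights, from suitable initial weights, needs $2^{2^n}$ rounds (Theorem 4). For comparison, the lower bounds of [1] for potential games are exponential with two players and doubly exponential with many players.

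It is known that learning dynamics can compute. The replicator flow simulates Turing machines from prepared initial points [2], and basins of attraction of multiplicative weights can have noncomputable measure [14]. Our difficulty is that *every* trajectory must succeed. A search procedure embedded in a game can be started with its bits undecided, and fixed point theorems tend to supply states in which it stalls or cycles. Such states must be removed by using the reason that a solution exists. We use the end-of-the-line argument [19] to remove the stalls, and an exhaustive search to cut the cycles. We then arrange that, once a solution is found, the remaining interaction is zero-sum.

There are obstructions to dynamics that converge to equilibrium in the original game [13, 18], and there are convergent procedures designed for the purpose, such as regret testing [11]. Biggar, Papadimitriou and Piliouras [4] conjectured that convergent dynamics cannot have polynomial-time steps. Wang [23] has since given globally convergent continuous updates with polynomial-time steps. Those positive results design the dynamics, whereas here the dynamics are the classical ones. Our lifts are slow, and they let the players communicate their matrices. They therefore do not contradict the conjecture of [8], which concerns efficient algorithms that cannot identify the matrices.

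We borrow several devices. Paths surrounded by a counterflow and a default direction are due to Hirsch, Papadimitriou and Vavasis [15]; see also [21]. Spreading two players over the gates of a circuit by matching pennies is from [9, 7]. We also use the quadratic scoring rule [6], hazard-free switching [16], and three-valued gates as in [10].

## 2 The Model

We describe the feedback, then the algorithms, and then the game on which all our results rest.

### 2.1 Learning Environments

A *play* of a game $(R,C)$ is a sequence of pairs of mixed strategies $(x_t,y_t)$, $t\ge1$. Its cumulative distributions are $\bar x_t=\frac1t\sum_{s\le t}x_s$ and $\bar y_t=\frac1t\sum_{s\le t}y_s$.

We use the three settings of [8], described here for the row player.

- In the *distribution payoff* setting she observes $Ry_t$.
- In the *stochastic* setting, $i\sim x_t$ and $j\sim y_t$ are drawn independently, and she observes column $j$ of $R$.
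- In the *multi-armed* setting she observes only $R_{ij}$. She forms the vector with $R_{ij}/x_{t,i}$ in coordinate $i$ and zeros elsewhere.

In each case, let $U_t$ be the sum of her first $t$ vectors.

### 2.2 Learning Algorithms

Multiplicative weights with parameter $\epsilon>0$ and positive initial distribution $w$ plays $x_{t+1,i}\propto w_i(1+\epsilon)^{U_{t,i}}$. In the multi-armed setting we mix in the uniform distribution, as in [3], with weight $t^{-1/4}$ in round $t$. The variant without exploration in [8] is not covered.

**Definition 1.** [Mean-based play] *A play is* mean-based *if*
$$\max_i(R\bar y_t)_i-x_{t+1}^TR\bar y_t\to0\quad\text{and}\quad\max_j(\bar x_t^TC)_j-\bar x_t^TCy_{t+1}\to0 .$$
*A game is* learnable *if in every mean-based play the distance from $(\bar x_t,\bar y_t)$ to the set of Nash equilibria tends to zero.*

These plays are the weakened fictitious plays of [17], and the name follows [5]. Fictitious play is mean-based under any tie-breaking.

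**Proposition 1.** *With any parameters and positive initial distributions, multiplicative weights produces a mean-based play in all three settings (with probability one in the last two).*

*Proof.* Let $\eta=\ln(1+\epsilon)$. The exponential weights distribution $x$ maximizes $\eta\,x^TU_t-\mathrm{KL}(x\|w)$. Comparing it with a pure strategy gives $x^TU_t\ge\max_iU_{t,i}-O(1)$. Since exploration vanishes, it suffices to show that $U_t-tR\bar y_t=o(t)$. This difference is zero in the first setting. In the others it is a martingale with increments $O(t^{1/4})$, so Azuma's inequality and the Borel–Cantelli lemma apply. □

We use one known convergence theorem, which extends Robinson's.

**Fact 1** [17]. *Every two-player zero-sum game is learnable.*

**Definition 2.** [Greedy play] *Round $t+1$ is* $\gamma$-greedy *if every pure strategy used in it with positive probability earns within $\gamma$ of the best payoff against the opponent's cumulative distribution at time $t$. A play is $\gamma$-greedy if all but finitely many rounds are. It is* greedy *if it is $\gamma$-greedy for every $\gamma>0$.*

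It is enough to prove convergence for greedy plays. Indeed, suppose the differences in Definition 1 are at most $\gamma_t\to0$. *Trim* round $t+1$ by conditioning on the $\sqrt{\gamma_t}$-best responses. By Markov's inequality, this removes probability at most $\sqrt{\gamma_t}$. The cumulative distributions change by $o(1)$, and so the trimmed play is greedy.

Our pure strategies will be tuples of components. Each term of a player's payoff will involve only one of her own components. Hence each component of a $\gamma$-best response is itself $\gamma$-best, and her gain from deviating is the sum of the gains of the components.

### 2.3 The Graph

Fix a search problem in PPAD and an instance $I$. A *source* is the first vertex of a directed path with at least one edge, and a *sink* is its last vertex.

**Lemma 1.** *For some $m=\mathrm{poly}(|I|)$ there is a directed graph $\Gamma$, made of edges of the cube $\{0,1\}^m$, such that:*

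1. *$\Gamma$ consists of disjoint paths and isolated vertices, has no cycles, and has $0$ as a source.*
2. *The edges at any vertex can be computed from $I$ in polynomial time.*
3. *Every sink and every nonzero source yields a solution in polynomial time, and every solution is yielded by some sink.*

*Proof.* By the definition of PPAD, there is a polynomial-time computable graph with in- and out-degrees at most one, in which $0$ is a source and all other ends of paths yield solutions. It may contain cycles.

Encode solutions as $\ell$-bit numbers congruent to 1 modulo 4. Replace each non-isolated vertex $u$ by a path $(u,0)\to\dots\to(u,2^\ell-1)$. Delete the edge $(u,w)\to(u,w+1)$ whenever $w$ encodes a solution. A solution exists, so every cycle is cut. The two new ends yield the solution $w$, and $(0,0)$ is still a source.

Now replace each edge $u\to v$ of this new graph by
$$(u,u,0)\rightsquigarrow(u,v,0)\to(u,v,1)\rightsquigarrow(v,v,1)\to(v,v,0),$$
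where $\rightsquigarrow$ flips the differing bits from left to right. An interior point with last bit 0 reveals $u$, and one with last bit 1 reveals $v$. So these paths are internally disjoint and can be recognized in polynomial time. □

### 2.4 The Game

The *search game* $G(I)$ stores a position $z\in[0,1]^m$ and a height $h\in[0,1]$, and a circuit steers them. Near $\Gamma$, the position moves forward along $\Gamma$ when $h$ is high and backward when $h$ is in the middle. When $h$ is low, the position returns to $0$ from anywhere. The height rises near $0$, falls far from $\Gamma$, and is otherwise repelled from $1/2$.

**The circuit.** Its inputs are the bits of $I$ and *sensors* of the form $[z_j>\theta]$ or $[h>\theta]$. Write $\sigma_j=[z_j>.5]$. Let $E_i$ say whether the cube edge through $\sigma$ in direction $i$ belongs to $\Gamma$. If it does, let $F_i$ be bit $i$ of its head. Both are computed from $I$ and $(\sigma_j)_{j\ne i}$ only. Using gates of fan-in at most two, compute
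$$\begin{aligned}
\mathrm{near}_i(\theta)&=E_i\wedge\bigwedge_{j\ne i}\big(\neg[z_j>\theta]\vee[z_j>1-\theta]\big),\qquad e_i=\mathrm{near}_i(.1),\\
T_i&=([h>.8]\wedge F_i)\vee(\neg[h>.8]\wedge\neg F_i),\\
B_i&=(e_i\wedge T_i)\vee(\neg e_i\wedge\sigma_i)\vee(T_i\wedge\sigma_i),\qquad \mathrm{up}_i=[h>.2]\wedge B_i,\\
\mathrm{valid}&=\bigvee_i\mathrm{near}_i(.3),\qquad \mathrm{home}=\bigwedge_j\neg[z_j>.2].
\end{aligned}$$
Further *answer gates* compute the solution yielded by $\sigma$, whenever $\sigma$ is a sink or a nonzero source.

**Nodes.** Each node is owned by one player and reads at most three nodes of the other. A *reading* is a number in the grid $\{0,\frac1N,\dots,1\}$ chosen by the owner, where $N$ is an odd number fixed below. The readings determine the node's *output*. A Boolean node is read as true if the reading exceeds $1/2$.

- Each of $z_1,\dots,z_m,h$ has a *register*, consisting of a row node $p$ and a column node $q$. Node $q$ outputs its reading of $p$. Node $p$ outputs its reading of $q$ plus or minus $10/N$, truncated to $[0,1]$. We say that $p$ *steps* up or down.
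- For $z_i$, node $p$ steps up exactly when it reads $\mathrm{up}_i$ as true. For $h$, it steps up exactly when it reads home as true, or reads valid as true and $q$ as above $1/2$.
- Each sensor is a row node that reads the relevant $q$ and outputs the result of its test. Each gate is a row node that outputs the gate's function of its readings.
- Each bit of $I$ is a node, assigned to either player. It reads nothing, and its owner chooses its output in $\{0,1\}$.

On every wire between two row nodes, insert an identity gate owned by the column player. Give her a copy of each answer gate in the same way. All nodes except the two of the $h$ register are called *shared*. Add nodes with constant output 0 until each player has the same number $d$ of shared nodes.

Let $D\ge6$ bound the number of nodes on any path of the circuit, and set
$$K=5d^2,\qquad M=1300d^2,\qquad N=2000DK+1,\qquad \gamma_0=1/(2KN^2).$$

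**Strategies and payoffs.** A pure strategy has three components:

- readings for the player's node of the $h$ register, which is always *active*;
- one of her shared nodes to activate, with its readings (or its output, for a bit of $I$);
- one shared node of the opponent to *monitor*.

Her payoff is the sum of the following terms.

1. She gains $M$ if the shared node she activates is monitored. She loses $M$ if the node she monitors is active.
2. For each reading $r$ that she makes of a node $b$, if $b$ is active with output $o$, she gains the *score* $\psi_b(o)-(r-o)^2$. Here $\psi_b(o)=o(o-1)$ for shared nodes, and $\psi_b(o)=(o-1)(o-\frac12-\frac1{2N^2})$ for the $h$ register.
3. She loses 1 if she activates a bit of $I$ with the wrong output.

The game has polynomial size. Multiplying its payoffs by $2N^3$ makes them polynomially bounded integers. For a given $|I|$, only term 3 depends on $I$.

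## 3 Convergence in the Search Game

In this section we show that learning in $G(I)$ always finds a solution of $I$ and then converges. The proof has three parts. We first show that every node is activated often, so that the registers obey the circuit. We then show that every trajectory obeying the circuit reaches the end of a path. Finally, we prove exact convergence at that end.

The *mass* $m_a(t)$ of node $a$ is the total probability with which it was active in rounds $1,\dots,t$. Its *value* $\mathrm{val}_a(t)$ is the correspondingly weighted average of its outputs. We write $p,q$ also for the values of a register's nodes.

**Theorem 1.** *The game $G(I)$ is learnable. Moreover:*

(a) *In every $\gamma_0$-greedy play, the answer gates and their copies eventually output only the bits of one fixed solution of $I$.*

(b) *In every greedy play, $m_a(t)/t\to1/d$ for all shared nodes $a$.*

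(c) *Every solution of $I$ is output in some Nash equilibrium.*

The score is affine in $o$. So, against the opponent's cumulative distribution, a reading $r$ of $b$ earns
$$\frac{m_b(t)}t\Big(\psi_b(\mathrm{val}_b)-(r-\mathrm{val}_b)^2\Big).\tag{1}$$
If $m_b(t)\ge t/K$, every reading of $b$ used in a $\gamma$-greedy round therefore satisfies
$$(r-\mathrm{val}_b)^2\le \mathrm{dist}(\mathrm{val}_b,\text{grid})^2+K\gamma .\tag{2}$$
For $\gamma=\gamma_0$ this gives $|r-\mathrm{val}_b|\le1/N$.

Call a play *regular from* $t_0\ge2K$ if three conditions hold for all $t\ge t_0$: round $t+1$ is $\gamma_0$-greedy, all masses are at least $t/K$, and $|p-q|\le12/N$ in every register.

**Lemma 2.** *Every $\gamma_0$-greedy play is regular from some time. Furthermore, suppose that both players activate and monitor shared nodes uniformly in the first $t_0\ge150d^2$ rounds, that $p=q$ in every register at time $t_0$, and that all later rounds are $\gamma_0$-greedy. Then the play is regular from $t_0$.*

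*Proof.* Let $X_t$ be the vector of masses of one player's shared nodes, and $Y_t$ the vector of total probabilities with which they have been monitored. Fix a time $T$ and let $\Delta=\lceil T/(100d^2)\rceil$.

Terms 2 and 3 contribute at most 6 in absolute value to the payoff of a node, and $13/M=1/(100d^2)$. So there is a time $t_1$, independent of $T$, such that for $t_1\le t<T$:

- every node activated in round $t+1$ has $Y_{t,a}\ge\max Y_t-\Delta$;
- every node monitored in round $t+1$ has $X_{t,a}\le\min X_t+\Delta$.

Under the hypothesis of the second claim we can take $t_1=0$.

Let $F=\min X_T$ and consider the nondecreasing potential
$$\Phi_t=\sum_a\min(X_{t,a},F+2\Delta).$$
Take an interval $(s,s']\subseteq(t_1,T]$ in which $\max Y$ grows by at least $2\Delta+1$. This maximum grows by at most 1 per round. Hence any node $a$ activated in the last $\Delta$ rounds of the interval has $Y_a>\max Y_s$ at that moment. It was therefore monitored during the interval, which gives $X_{s,a}\le F+\Delta$. These nodes receive total mass at least $\Delta$, and each starts at least $\Delta$ below the cap. Thus $\Phi_{s'}\ge\Phi_s+\Delta$.

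Between $t_1$ and $T$, $\max Y$ grows by at least $T/d-t_1$. So there are at least $(T/d-t_1)/(4\Delta)-1$ disjoint intervals of this kind. Since $\Phi_T\le d(F+2\Delta)$,
$$F\ \ge\ \frac T{4d^2}-\frac{t_1}{4d}-3\Delta\ \ge\ \frac{.22\,T}{d^2}-\frac{t_1}{4d}-3 .$$
This is at least $T/K$ for all large $T$, and for all $T\ge150d^2$ when $t_1=0$.

Now consider a register. In round $t+1$, the value of a node $a$ moves a fraction $\alpha_a=1-m_a(t)/m_a(t+1)\le K/t$ of the way to its average output $o_a$ in that round. So $p-q$ becomes
$$(1-\alpha_p-\alpha_q)(p-q)+\alpha_p(o_p-q)-\alpha_q(o_q-p).$$
By (2), $|o_p-q|\le11/N$ and $|o_q-p|\le1/N$. The masses are unbounded, so $\sum_t\alpha_p=\infty$. Hence $|p-q|\le12/N$ holds eventually, and it persists once it holds. □

A sensor near its threshold is unreliable, so we evaluate the circuit in three-valued logic. At a point $(z,h)$, a sensor is *determined* if its coordinate is more than $.01$ from its threshold. The bits of $I$ are always determined. A gate is determined if its determined inputs force its value. In statements about a point, "true" and "false" will mean determined with that value.

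We say that $z_i$ is *driven to* 1 if $\mathrm{up}_i$ is true, and to 0 if it is false. The height is driven to 1 if home is true, or if valid is true and $h>.51$. It is driven to 0 if home is false and, in addition, valid is false or $h<.49$.

For a play regular from $t_0$, *phase* $\tau\ge0$ lasts from time $t_0(4K)^{D\tau}$ to time $t_0(4K)^{D(\tau+1)}$. The point $(z,h)$ of a phase consists of the values of the $q$ nodes at its start.

**Lemma 3.** *The value of each $q$ node moves by less than $.01$ within a phase. In each phase $\tau\ge1$:*

1. *Every determined node outputs only its determined value.*
2. *If a coordinate is driven to $\beta$, its node $p$ always steps toward $\beta$. If its distance from $\beta$ is $\delta$ at the start of the phase, it is at most $\max(\delta-1/N,\,.01)$ at the end.*

*Proof.* Divide each phase into $D$ *epochs*, in each of which time is multiplied by $4K$. In an epoch, every mass is multiplied by a factor between 4 and $4K^2$. We have $|o_q-q|\le13/N$ and $\alpha_q\le\ln(m_q(t+1)/m_q(t))$. So in a phase $q$ moves by at most
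$$13D\ln(4K^2)/N\le13DK/N<.007.$$
It follows that, throughout phases $\tau-1$ and $\tau$, all readings of $q$ nodes are within $.01$ of the point of phase $\tau$. Determined sensors therefore output their values throughout both phases. So do the bits of $I$, since $\gamma_0<1$.

A node that outputs only the bit $\beta$ for an epoch then has value within $1/4$ of $\beta$. It is read correctly for as long as it continues to output $\beta$. By induction on depth, all determined nodes output their values and are read correctly from the end of phase $\tau-1$ to the end of phase $\tau$. This proves claim 1 and the first sentence of claim 2.

For the second sentence, assume by symmetry that $\beta=1$. Let $\lambda=\min(p-5/N,\,q)$, and suppose that $\lambda\ge c$ for some $c\le1-9/N$. Then all outputs of $p$ are at least $c+9/N$, and all outputs of $q$ are at least $c+4/N$. So $\lambda\ge c$ persists, and after one epoch $\lambda\ge c+3/N$. Over $D\ge6$ epochs, $\lambda$ therefore gains $18/N$ or ends at $1-6/N$ or above. The claim follows because $q-17/N\le\lambda\le q$. □

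We now follow the sequence of points $(z,h)$ of phases $\tau\ge1$. Distances are in the maximum norm, and edges are regarded as segments. Let $\rho_i$ be the distance from $z$ to the edges of $\Gamma$ in direction $i$, and let $\rho=\min_i\rho_i$. Note that $\rho\le\|z\|$. We record four facts.

**(F1)** For $\theta\in\{.1,.3\}$, $\mathrm{near}_i(\theta)$ is true if $\rho_i<\theta-.01$, and false if $\rho_i>\theta+.01$. The first case is immediate. In the second, if some $z_j$ with $j\ne i$ is more than $\theta+.01$ from both bits, its clause is false. Otherwise all $\sigma_j$ with $j\neq i$ are determined, and $E_i$ is false.

**(F2)** If $e_i$ is true and $T_i$ is determined, then $B_i=T_i$. If $e_i$ is false and $\sigma_i$ is determined, then $B_i=\sigma_i$. If $T_i$ and $\sigma_i$ are determined and equal, then $B_i$ has their common value.

**(F3)** If $h>.21$ and $\rho\le.4$, the next value of $\rho$ is at most $\max(\rho-1/N,\,.12)$. This is clear when $\rho\le.11$. Otherwise all $e_j$ are false, so every coordinate that is constant on the nearest edge is driven to that constant.

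**(F4)** Let $z$ be within $.4$ of a vertex $u$. If $u$ is a sink and $h>.81$, or $u$ is a source and $.21<h<.79$, then every $z_j$ is driven to $u_j$. Indeed $\sigma=u$, and for each $j$ either $E_j$ is false or $T_j=u_j$. For $u=0$ the condition $h>.21$ is unnecessary, since every $B_j$ is false.

**Lemma 4.** *Suppose that $\rho\le.15$ in some phase. If $h>.81$ from then on, $z$ eventually stays within $.01$ of a sink. If $.21<h<.79$ from then on, $z$ eventually stays within $.01$ of a source.*

*Proof.* Reversing all edges exchanges the two cases, so consider the first. Let $z$ be within $.15$ of an edge $u\to v$ in direction $i$.

We claim that, while $|z_i-v_i|>.15$, every $z_j$ with $j\ne i$ is driven to $u_j$. We have $\sigma_j=u_j$, which suffices if $\rho_j>.11$. Otherwise $z$ is within $.11$ of an edge of $\Gamma$ in direction $j$. Then $z_i$ is within $.11$ of a bit, which must be $u_i$, and so that edge contains $u$. It is not the edge leaving $u$, so it enters $u$. Hence $T_j=u_j=\sigma_j$, and (F2) proves the claim.

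So, while $|z_i-v_i|>.15$, the position stays within $.15$ of the edge, and after finitely many phases within $.01$. From then on $e_i$ is true and $z_i$ is driven to $v_i$. Therefore $z$ comes within $.15$ of $v$. Repeat the argument with the edge leaving $v$. As $\Gamma$ has no cycles, we arrive at a sink, where (F4) applies forever. □

**Lemma 5.** *In every regular play, one of the following holds in all late phases:*

(i) *$z$ is within $.01$ of a fixed sink, $h\ge.99$, and $h$ is driven to 1;*

(ii) *$z$ is within $.01$ of a fixed nonzero source, and $.4<h<.6$.*

*Proof.* *Case A: some phase has $h\ge.6$ and $\rho\le.25$.* Then valid is true and $h$ is driven to 1. By (F3), both inequalities persist. Eventually $h\ge.99$ and $\rho\le.12$, and Lemma 4 gives (i).

*Case B: some phase has $h\le.4$.* As long as $\|z\|>.22$, home is false and $h$ is driven to 0. This cannot last forever, because once $h<.19$ all $z_j$ are driven to 0. So some phase has $h\le.4$ and $\|z\|\le.22$.

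From then on, while $h<.6$, all $z_j$ are driven to 0 by (F4). Once $\|z\|<.19$, home is true and $h$ is driven to 1. Hence there is a first later phase with $h\ge.6$. In that phase $\rho\le\|z\|\le.22$, and Case A applies.

*Case C: neither of these ever occurs.* Then $h>.4$ always. If $\rho>.4$ always, then valid and home are always false and $h$ is driven to 0, which is impossible. So by (F3) we eventually have $\rho\le.12$, and therefore $h<.6$. By Lemma 4, $z$ settles near a source. This source is not $0$, since otherwise $h$ would be driven to 1 forever. □

It remains to pass from proximity to convergence. Outcome (ii) needs the most care, because the height is balanced at an unstable point.

**Lemma 6.** *In a greedy play all values converge. The $z$ registers converge to the vertex of Lemma 5, and every shared node has limit 0 or 1. The $h$ register converges to 1 in outcome (i) and to $1/2$ in outcome (ii).*

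*Proof.* In both outcomes, all sensors are eventually determined and constant. By Lemma 3, all nodes of the circuit eventually have constant outputs, so their values converge.

Next consider a register whose node $p$ eventually always steps up. Let $p^*=\limsup(1-p)$ and $q^*=\limsup(1-q)$. Values are averages of outputs, so
$$p^*\le\max(q^*-9/N,\,0),\qquad q^*\le p^*+1/N.$$
Hence $p^*=0$. By (2) with $\gamma\to0$, node $q$ eventually reads exactly 1, so $q\to1$. Stepping down is symmetric. By (F4), this settles all registers except $h$ in outcome (ii).

In that outcome valid is true and home is false. Let $P=p-\frac12$ and $Q=q-\frac12$. Both nodes have mass $t$, so $P$ and $Q$ change by at most $1/(t+1)$ in round $t+1$. Fix $0<\xi<1/(2N)$. Since $N$ is odd, (2) gives the following for large $t$: if one node's value is at least $\xi$ away from $1/2$, then all outputs of the other node are on the same side of $1/2$, at distance at least $1/(2N)$.

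If $P,Q\ge\xi$ at a late time, this therefore persists. Then $p$ always steps up and $q\to1$, contradicting (ii). Likewise $P,Q\le-\xi$ is impossible at late times.

In the region $\{P\ge\xi,\ Q\le-\xi\}$, each round decreases $P$ and increases $Q$ by at least $\xi/(t+1)$. So the play cannot remain in this region. It also cannot enter the smaller region $\{P\ge2\xi,\ Q\le-2\xi\}$ from outside at a late time, since the entering step would start in the larger region and would move the wrong way. The same holds with the signs reversed. As $\xi$ is arbitrary, $\min(|P|,|Q|)\to0$.

Finally, suppose that $|P|\ge c>0$ at arbitrarily late times $t$. Then $P$ keeps its sign and $|P|\ge c/2$ until time $(1+c/2)t$. Hence $Q=o(1)$ throughout this interval. But $sQ(s)$ moves by at least $1/(2N)$, in a fixed direction, in each round $s$ of the interval. This is a contradiction. So $P\to0$, and symmetrically $Q\to0$. □

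*Proof of Theorem 1.* Part (a) follows from Lemmas 1, 2, 3 and 5.

Consider a greedy play. The functions $\psi_b$ were chosen so that $\psi_b(o)=\mathrm{dist}(o,\text{grid})^2$ at each limit $o$ allowed by Lemma 6. By (1), the best score available at each node tends to zero. So one player's choice of a shared node and the opponent's choice of a monitor form a greedy play of the zero-sum game in term 1. Its only equilibrium is uniform, and by Fact 1 both cumulative distributions converge to it. This proves (b).

The payoff of a pure strategy against the opponent's cumulative distribution depends only on the normalized masses, the values and the monitoring frequencies. All of these converge, so both payoff vectors converge. In late rounds, a greedy play uses only maximizers of the limit vectors. Hence each player's gain from deviating at $(\bar x_t,\bar y_t)$ tends to zero. Every limit point is thus a Nash equilibrium, and $G(I)$ is learnable.

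For (c), take a sink $u$ that yields the solution. Give the registers the values $(u,1)$, and give each node of the circuit its Boolean value at that point. Let every node read these values exactly. By (F4), and since valid is true, each node's output equals its value. Let both players activate and monitor shared nodes uniformly. All scores are then zero, which is their maximum, and term 1 leaves both players indifferent. This is a Nash equilibrium. ■

## 4 Lifting Arbitrary Games

When $I$ is itself a game, Theorem 1 makes the players write down the digits of an equilibrium. In this section we make them play it. For a map $\pi$ from strategies to $\{1,\dots,n\}$, let $\pi x$ denote the image of the distribution $x$.

**Theorem 2.** *For all $n$ and $b$ there are two strategy sets of size $\mathrm{poly}(n,b)$, a map $\pi$ from each to $\{1,\dots,n\}$, and polynomial-time maps $R\mapsto R'$ and $C\mapsto C'$ with the following properties. For every $n\times n$ game $(R,C)$ with $b$-bit integer payoffs:*

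1. *$(R',C')$ is a learnable game on these sets, with integer payoffs bounded by $\mathrm{poly}(n,b)$.*
2. *In every mean-based play of $(R',C')$, the pair $(\pi\bar x_t,\pi\bar y_t)$ converges to a Nash equilibrium of $(R,C)$.*
3. *$\pi$ maps every equilibrium of $(R',C')$ to an equilibrium of $(R,C)$, and every isolated equilibrium of $(R,C)$ arises in this way.*

*Proof.* Finding an exact equilibrium of a bimatrix game is in PPAD [19]. Write the row strategy of a solution as $a/A$, where $a_1,\dots,a_n$ and $A=\sum_ia_i>0$ are nonnegative $L$-bit integers. Write the column strategy in the same way. Each strategy of an isolated equilibrium is the unique solution of a system of linear inequalities with $O(b)$-bit coefficients. So some $L=\mathrm{poly}(n,b)$ accommodates all isolated equilibria.

Build $G(I)$ for $I=(R,C)$. Assign the bits of $R$ to the row player and the bits of $C$ to the column player. Each player's payoffs then depend only on her own matrix.

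Let $a_{ik}$ and $A_k$ be the bits of weight $2^{k-1}$ in $a_i$ and $A$. Consider the following system in a distribution $x$ and real variables $v_{ik}$, for $i\le n$ and $1\le k\le L$, with $v_{i0}=0$:
$$\tfrac12v_{i,k-1}-v_{ik}\le a_{ik},\qquad \tfrac12v_{i,k-1}-v_{ik}+x_i\le a_{ik}+1-A_k,\qquad v_{iL}\le0.\tag{3}$$
The first two inequalities together say that $v_{ik}\ge\frac12v_{i,k-1}+A_kx_i-a_{ik}$. They imply $v_{iL}\ge2^{1-L}(Ax_i-a_i)$. So (3) forces $Ax_i\le a_i$ for all $i$, and hence $x=a/A$. Conversely, for $x=a/A$, taking equality in the recursion solves (3) with all $|v_{ik}|\le2$. Note that the bits occur only on the right-hand sides of (3).

Give the row player a new component, the *solver*. It chooses a pair $(x,v)$, where $x$ is a pure strategy $i$ of the original game and $v$ is $\pm2nL$ times a coordinate vector. The map $\pi$ returns this $i$. The convex hull of these pairs contains a solution of (3).

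Give the column player a new component, the *auditor*, which chooses one inequality of (3). The row player loses its left-hand side, evaluated at the solver's choice. The column player gains the left-hand side minus the right-hand side, with each bit replaced by its *signal*. The signal is $d$ times the output of the corresponding answer gate if the row player activates that gate, and 0 otherwise.

Symmetrically, add a column solver and a row auditor, using the column player's copies of the answer gates. Multiply all payoffs by $2N^3$. This is $(R',C')$, and it has the stated size and payoffs.

Consider a greedy play of $(R',C')$. No new term in a player's payoff depends on her own old components. So the old components form a greedy play of $G(I)$. By Theorem 1(a) and (b), the average signals converge to the bits of one equilibrium of $(R,C)$.

Each solver and its auditor therefore form a greedy play of a zero-sum game, whose payoff is the violation of the chosen inequality with these true bits. (The solver's actual payoff differs by a term that she cannot influence.) The value of this game is at most zero, because (3) is feasible. By Fact 1, every limit point of the solver's average choice satisfies (3). Thus $\pi\bar x_t\to a/A$, and likewise for the column player. This proves claim 2.

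The gain from deviating tends to zero in the new components by Fact 1, and in the old ones by Theorem 1. This proves claim 1.

Repeating an equilibrium forever is a mean-based play, so claim 2 gives the first half of claim 3. For the second half, combine the equilibrium constructed for Theorem 1(c) with optimal strategies of the two solver–auditor games. ■

The theorem cannot be extended to all plays with vanishing regret, unless Nash equilibria can be computed in polynomial time. One could otherwise find a coarse correlated equilibrium of the lift by linear programming. Cycling through pure profiles with those frequencies has vanishing regret, so the marginals would project to a Nash equilibrium of $(R,C)$.

## 5 Lower Bounds for Learnable Games

We now show that a guarantee of convergence makes neither computation nor learning efficient.

**Theorem 3.** *There is a constant $c$ for which the following problem is PPAD-hard. Given a bimatrix game with $s$ strategies in total and payoffs in $[0,1]$, promised to be learnable, find an $s^{-c}$-approximate Nash equilibrium.*

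*Proof.* Take $G(I)$ for a PPAD-complete problem. Repeating a $\gamma_0$-well-supported equilibrium forever is a $\gamma_0$-greedy play. By Lemma 2 this equilibrium activates every answer gate, and by Theorem 1(a) their outputs spell a solution. After the payoffs are rescaled to $[0,1]$, the required accuracy is still inverse polynomial in $s$. Approximate and well-supported equilibria of inverse-polynomial accuracy are polynomial-time equivalent [7]. ■

**Theorem 4.** *Fix positive update parameters for the two players. For every $n$ there are a learnable bimatrix game and initial distributions such that:*

1. *The game has $\mathrm{poly}(n)$ strategies and integer payoffs bounded by $\mathrm{poly}(n)$, and all initial probabilities are at least $2^{-\mathrm{poly}(n)}$.*
2. *Under multiplicative weights in the distribution payoff setting, $(\bar x_t,\bar y_t)$ is at $\ell_1$-distance at least $1/\mathrm{poly}(n)$ from every Nash equilibrium whenever $\mathrm{poly}(n)\le t\le2^{2^n}$.*

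*Proof.* Embed the path $0\to1\to\dots\to2^n-1$ in a cube as in Lemma 1. The resulting graph $\Gamma$ is a single path with more than $2^n$ edges; let $u$ be its sink. Build the search game $(R,C)$ for $\Gamma$, without answer gates. Scale its payoffs, and $\gamma_0$ with them, by $2N^3$. The arguments of Section 3 apply unchanged, so the game is learnable.

Call a column strategy *wrong* if it activates the node $q$ of some $z_i$ with an output other than $u_i$. By Lemma 6 applied to constant plays, no equilibrium uses a wrong strategy.

Let $(x^0,y^0)$ activate and monitor shared nodes uniformly, with all outputs 0 in the $z$ registers and 1 in the $h$ register. Consider any play that repeats $(x^0,y^0)$ for $t_0\ge150d^2$ rounds and is $\gamma_0$-greedy in every later round. It is regular from $t_0$ by Lemma 2. Phase 1 starts within $.01$ of $(z,h)=(0,1)$, so Case A of Lemma 5 applies.

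By the proof of Lemma 4, $z$ follows $\Gamma$ at distance at most $.15$ and advances by at most one edge per phase. Through phase $2^n$ it is therefore near an edge that does not contain $u$. At every moment of these phases, some $q$ node has value at least $.84$ away from its bit of $u$. So the total mass on wrong strategies is at least $.84\,t/K$ for $t_0\le t\le t_0+2^{2^n}$.

Now give the row player initial weights proportional to $(1+\epsilon)^{t_0(Ry^0)_i}$, and treat the column player likewise. Prefix the resulting play with $t_0$ rounds of $(x^0,y^0)$. After time $t\ge t_0$ of the extended play, a strategy that is not $\gamma_0/2$-best has probability at most $(1+\epsilon)^{-\gamma_0t/2}$. Trim these strategies. For a suitable $t_0=\mathrm{poly}(n)$, this changes each player's running sum by at most 1 in $\ell_1$, and it makes every round after $t_0$ $\gamma_0$-greedy.

The first $t\le2^{2^n}$ rounds of the actual play therefore put mass at least $.84\,t/K-t_0-1$ on wrong strategies. This is at least $t/(2K)$ once $t\ge6Kt_0$. ■

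## 6 Conclusions and Open Problems

After a polynomial-time change of representation, the classical learning algorithms find an exact equilibrium of every bimatrix game with integer payoffs. For the same reason, the games in which they converge are as hard to solve as general games.

Several questions remain. Is there a polynomial-size lift in which multiplicative weights always converges in singly exponential time? Can a lift make the current strategies of a standard algorithm converge, and not only their averages? Our search finds a solution even under inverse-polynomial perturbations of the payoffs, by Theorem 1(a), but our proof of exact convergence needs the exact zero-sum terms. Can exact convergence be made equally robust? Finally, our lifts pass the bits of both matrices through the play. It would be interesting to know how little a lift can reveal about the matrices, which is the resource singled out in [8].

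## References

1. I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.
2. G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.
3. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.* 32, 2002.
4. O. Biggar, C. Papadimitriou, and G. Piliouras, "On the complexity of learning Nash equilibria," arXiv:2602.16016, 2026.
5. M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a no-regret buyer," *EC* 2018.
6. G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review* 78, 1950.
7. X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM* 56, 2009.
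8. C. Daskalakis, R. Frongillo, C. H. Papadimitriou, G. Pierrakos, and G. Valiant, "On learning algorithms for Nash equilibria," *SAGT* 2010.
9. C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.* 39, 2009.
10. A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: strong inapproximability for PPAD," *FOCS* 2022.
11. D. P. Foster and H. P. Young, "Regret testing: learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics* 1, 2006.
12. Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior* 29, 1999.
13. S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review* 93, 2003.
14. D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944, 2026.
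15. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity* 5, 1989.
16. D. A. Huffman, "The design and use of hazard-free switching networks," *J. ACM* 4, 1957.
17. D. S. Leslie and E. J. Collins, "Generalised weakened fictitious play," *Games and Economic Behavior* 56, 2006.
18. J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, "An impossibility theorem in game dynamics," *PNAS* 120, 2023.
19. C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *J. Comput. Syst. Sci.* 48, 1994.
20. J. Robinson, "An iterative method of solving a game," *Annals of Mathematics* 54, 1951.
21. A. Rubinstein, "Inapproximability of Nash equilibrium," *STOC* 2015.
22. L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, 1964.
23. Q. Wang, "Polynomial-time continuous updates for global Nash convergence in finite games," arXiv:2612.00811, 2026.
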